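\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\left<#1\right>}
\newcommand{\QED}{\par\rightline{Q.E.D.}}

\begin{document}

\begin{center}
{\LARGE Hard Boltzmann Machines for Greedy Learning\\[2mm]
of the Full-Span Log-Linear Model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center} {\bf Abstract} \end{center}
The full-span log-linear (FSLL) model of Takabatake and Akaho is trained by a greedy search that appends a basis function only if the function pays for its description length.
We show that this search can need exponentially many samples when the true distribution is an ordinary second-order Boltzmann machine with binary variables, no hidden variables, and unrestricted weights.
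We construct machines that require $e^{\Omega(L)}$ samples on the $L\times L$ grid, $e^{\Omega(n)}$ samples on the complete graph with $n$ nodes, and $e^{\Omega(n/(\ln n\ln\ln n))}$ samples on a graph with $n$ nodes and maximum degree three.
Each machine has an almost disjoint twin whose moments of {\it all} orders differ from its own by exponentially small amounts.
The weights of such machines are necessarily very large.
Conversely, a sample size of $2^k\mathrm{poly}(n)$ gives any fixed accuracy for graphs of treewidth $k$ and for Bayesian networks with at most $k$ parents per node, whatever the weights.
We prove this upper bound for the original algorithm run without a halting threshold on exact statistics, and for a refitting variant run on random samples.
In both settings, the exponents for grids and complete graphs are optimal up to constant factors.

\section{Introduction}
This paper has two aims:
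\begin{itemize}
\item To construct Boltzmann machines that greedy learning of the full-span log-linear (FSLL) model cannot fit without an exponential amount of data,
\item To prove an upper bound showing that the exponents of these examples are optimal or nearly optimal.
\end{itemize}

Let $G$ be a graph with $n$ nodes, each carrying a binary variable.
A {\it Boltzmann machine on $G$} \citep{Ackley} is a distribution
\begin{equation}\label{eq: BM}
p(x)\propto e^{-E(x)},\qquad
E(x)=\sum_{\{i,j\}\text{ edge of }G}J_{ij}x_ix_j+\sum_iJ_ix_i,\qquad x_i\in\{0,1\}.
\end{equation}
Throughout, all variables are observed and the weights are arbitrary real numbers.

The FSLL model \citep{TA} has terms of every order, so it contains all Boltzmann machines.
Its learning algorithm compares all $2^n-1$ nontrivial Walsh moments of the model with those of the data.
It then changes the one parameter that most reduces a cost based on the minimum description length (MDL) principle.
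Theorem 3 of \citet{TA} states that the error vanishes as the sample size $N$ grows, but gives no rate.
In their experiments, the algorithm was about as accurate as a Boltzmann machine on an Ising grid, and more accurate on Bayesian networks.

One might hope to strengthen that theorem so that every Boltzmann machine is learned with $N$ polynomial in $n$.
So many samples contain enough information \citep{DMR}, and the algorithm already spends exponential time examining every interaction.
We show that no such strengthening is possible.
The grid needs $N=e^{\Omega(\sqrt n)}$, the complete graph needs $N=e^{\Omega(n)}$, and some graphs of maximum degree three need $N=e^{\Omega(n/(\ln n\ln\ln n))}$.
These bounds hold for any number of iterations, any order of the moves, and any refitting of the parameters already selected.

In the other direction, $N=2^k\mathrm{poly}(n)$ suffices for treewidth $k$.
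We prove this for the original algorithm with exact statistics and no halting threshold, and for a refitting variant with random samples.

Earlier guarantees for learning from moments assume that certain coefficients are small.
The error bounds of \citet{DPS} grow with the $L_1$ norm of the weights.
\citet{Jayakumar} recover a Boltzmann machine from moments whose order is proportional to the largest total weight at a node.
\citet{SV} prove that maximum entropy distributions are stable if the facets of the marginal polytope have small coefficients.
They also show that huge parameters can be necessary for other polytopes.

The closest lower bounds come from threshold circuits.
\citet{GHR} showed that a linear threshold function can have exponentially small correlation with every parity under a suitable distribution, and \citet{Sherstov} constructs threshold functions with discrepancy $2^{-\Omega(n)}$.
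We borrow their idea of comparing nearby level sets of a linear form, and our fully connected example is close to their work.
The new difficulty arises on planar and bounded-degree graphs.
There the hard distribution must be produced by local interactions, which requires many auxiliary variables, and the learner sees every parity of those variables too.
To our knowledge, no lower bound against moments of all orders was known for these graphs.

Section 2 describes the algorithm and gives general conditions for its failure and its success.
Section 3 constructs the hard machines.
Section 4 discusses the scope of the results, and Section 5 lists conclusions and open extensions.
The proofs are collected in the Appendix.

\section{Greedy Learning of the FSLL Model}
We first fix the notation.
The state space is $X=\{0,1\}^n$ with $n\ge2$, the symbol $\oplus$ is addition modulo two, and $|y|$ is the number of ones in $y\in X$.
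We write $\av{g}_p$ for an expectation, $H$ for entropy, $KL$ for Kullback--Leibler divergence, and $TV$ for total variation distance.
We also put $h(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$.
The divergence between two $\pm1$ variables with means $a$ and $b$ is
$$kl(a\|b)=\frac{1+a}2\ln\frac{1+a}{1+b}+\frac{1-a}2\ln\frac{1-a}{1-b}.$$
It satisfies $kl(a\|b)\ge(a-b)^2/2$ and $kl(a\|0)\le a^2$.

The true distribution is $p_*$, and the data distribution is $p_d$.
For {\it sampled data}, $p_d$ is the empirical distribution of $N$ independent samples from $p_*$.
For {\it exact data}, $p_d=p_*$, and $N$ enters only through the penalty below.
The latter is the setting of Theorem 3 of \citet{TA}, where the divergence term is fixed while $N$ grows.

\subsection{Model Distribution}
For binary variables, the FSLL model is
$$p_\theta(x)\propto\exp\sum_{y\ne0}\theta_y\Phi_y(x),\qquad\Phi_y(x)=(-1)^{y\cdot x}.$$
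The moments $\bar p_y=\av{\Phi_y}_p$ are the {\it dual parameters} of $p$.
Those of $p_d$ are written $\bar d_y$.

For a set $A$ of nonzero indexes, let $\mathcal M(A)$ be the closure of $\{p_\theta\mid\theta_y=0\text{ for }y\notin A\}$.
We use the following standard facts \citep[Proposition 4]{DDL}.
Exactly one distribution $p_A\in\mathcal M(A)$ has the dual parameters $\bar d_y$ for all $y\in A$.
It minimizes $KL(p_d\|p)$ over $\mathcal M(A)$, and $KL(p_d\|p)=KL(p_d\|p_A)+KL(p_A\|p)$ for every $p\in\mathcal M(A)$.
Taking $p$ uniform gives
\begin{equation}\label{eq: duality}
-\av{\ln p_A}_{p_d}=H(p_A).
\end{equation}

\subsection{Learning Algorithm}
The cost function of \citet{TA} is
$$KL(p_d\|p_\theta)+\sum_{y:\theta_y\ne0}r_y,\qquad
r_y=\frac1N\left(\frac{\ln N}2+|y|\ln n\right).$$
Their algorithm, which we call the {\it FSLL algorithm}, starts at $\theta=0$ and has three kinds of moves.
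{\it Appending} sets a zero parameter to the value that minimizes the divergence.
{\it Adjusting} does the same for a nonzero parameter.
{\it Removing} resets a parameter to zero.
Each iteration makes the move that lowers the cost most, and the algorithm halts if this decrease is less than a threshold $\epsilon\ge0$.
If $\bar d_y=\pm1$, the minimizing value is infinite, and we interpret the resulting distribution as a limit.
After a halt, we regard the sequence of parameters as constant.

Appending or adjusting $\theta_y$ at a distribution $p$ lowers the divergence by exactly $kl(\bar d_y\|\bar p_y)$.
We define a {\it greedy MDL search} to be any sequence $(A^t,p^t)$ such that $A^0=\emptyset$, $p^t\in\mathcal M(A^t)$, and
\begin{equation}\label{eq: test}
kl(\bar d_y\|\bar p^{\,t}_y)\ge r_y\qquad\text{for every }y\in A^{t+1}\setminus A^t.
\end{equation}
Every run of the FSLL algorithm is a greedy MDL search.
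The definition also allows other orders of moves and arbitrary changes to the selected parameters.

\subsection{Concealed Bit}
We say that a distribution $q$ {\it conceals a bit at level $\delta$} if there are $f\in X$ and $S\subset X$ such that:
\begin{itemize}
\item $|\bar q_y|<\delta$ whenever $y\cdot f$ is odd,
\item $S\cap(S\oplus f)=\emptyset$ and $q(S)>1-\delta$.
\end{itemize}
We call $y$ {\it odd} or {\it even} according to the parity of $y\cdot f$.
The flip $x\mapsto x\oplus f$ negates the odd dual parameters and preserves the even ones.
Hence $q$ and its twin $q(x\oplus f)$ are at total variation distance more than $1-2\delta$, although all of their dual parameters agree to within $2\delta$.
If $q$ is a Boltzmann machine on $G$, so is its twin.

The next theorem shows that greedy learning misses a concealed bit.

\begin{theorem}\label{thm: lower}
Let $p_*$ be a positive distribution that conceals a bit at level $\delta\le1/10$.
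Consider the inequalities
\begin{equation}\label{eq: wrong}
TV(p_*,p)\ge\tfrac12-\delta,\qquad KL(p_*\|p)\ge\ln2-h(\delta).
\end{equation}
\begin{itemize}
\item[(a)] Let $N\le1/\delta$.
For sampled data, with probability at least $1-10/\sqrt N$, every distribution in every greedy MDL search satisfies Eq.\eqref{eq: wrong}.
For exact data, this holds with certainty.
\item[(b)] Let $\epsilon\ge4\delta^2$, and let $N$ be arbitrary.
For sampled data, with probability at least $1-2^ne^{-N\epsilon/8}$, every distribution visited by the FSLL algorithm satisfies Eq.\eqref{eq: wrong}.
\item[(c)] Every $\theta$ satisfies
\begin{equation}\label{eq: l1}
KL(p_*\|p_\theta)\ge\ln2-h(\delta)-\delta\sum_{y\text{ odd}}|\theta_y|.
\end{equation}
If the FSLL algorithm is run on exact data with all $r_y$ replaced by zero, then after $t$ iterations $KL(p_*\|p_{\theta^t})\ge\ln2-h(\delta)-\delta(t+2n)$.
\end{itemize}
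\end{theorem}
See the Appendix for the proof.

\subsection{Convergence to Target Distribution}
Let $\mathcal N_k$ be the set of distributions represented by Bayesian networks with at most $k$ parents per node.
A Boltzmann machine on a graph of treewidth $k$ belongs to $\mathcal N_k$.
Indeed, it factorizes along a perfect ordering of a chordal supergraph whose cliques have at most $k+1$ nodes \citep{Lauritzen}.

For an accuracy $0<\eta\le1$, put
$$\gamma=2^{-k}\left(\frac\eta{4n}\right)^4.$$
The {\it refitting search} starts with $A=\emptyset$ and always uses $p=p_A$.
While some $y$ has $kl(\bar d_y\|\bar p_y)\ge\max(\gamma,r_y)$, it adds one such $y$ to $A$.
This is a greedy MDL search.
It uses $k$ but does not need the network.

\begin{theorem}\label{thm: upper}
Let $p_*\in\mathcal N_k$ be positive, and suppose that
\begin{equation}\label{eq: N}
N\ge\frac{n\,(n+\ln(N+1))}{\eta\gamma}.
\end{equation}
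\begin{itemize}
\item[(a)] For exact data and $\epsilon=0$, the FSLL algorithm satisfies $\limsup_{t\to\infty}KL(p_*\|p_{\theta^t})\le\eta$.
\item[(b)] For sampled data, the refitting search halts within $n/\gamma$ rounds.
With probability at least $1-e^{-N\eta/2}$, its output $p$ satisfies $TV(p_*,p)\le2\sqrt\eta$.
\end{itemize}
\end{theorem}
See the Appendix for the proof.
Equation \eqref{eq: N} holds for all $N\ge2^k\mathrm{poly}(n/\eta)$, and it does not involve the weights of $p_*$.

\section{Hard Boltzmann Machines}
By Theorem \ref{thm: lower}, it remains to find Boltzmann machines that conceal a bit.
We build three of them from one family of distributions.
The lemmas of this section are proved in the Appendix.

\subsection{Slab Distribution}
Let $u\in\{0,1\}^m$ and $z\in\{1,-1\}$.
For a vector-valued function $\psi(u)$, a vector $a$, and numbers $s$ and $\sigma>0$, define
\begin{equation}\label{eq: slab}
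\mu(u,z)\propto\exp\left(-\frac{(a\cdot\psi(u)-s-m\sigma z)^2}{2\sigma^2}\right).
\end{equation}
This distribution favors two thin parallel slabs, and $z$ indicates which slab contains $\psi(u)$.
Put
$$S_0=\{(u,z)\mid z\,(a\cdot\psi(u)-s)>0\}.$$
Changing the sign of $z$ maps $S_0$ into its complement.

We consider two choices of $\psi$, each with a set $\mathcal G$ of test functions.
\begin{description}
\item[Case 1:] $\psi(u)=u$.
The set $\mathcal G$ consists of all $(-1)^{P(u)}$, where $P$ is a polynomial over $\mathbb F_2$ of degree at most two.
\item[Case 2:] $m$ is even and $\psi(u)=2^{-m/2}(I_1,I_2)$, where $I_1,I_2$ are the integers whose binary digits are the two halves of $u$.
The set $\mathcal G$ is any nonempty set of at most $2^{m/4}$ functions from $\{0,1\}^m$ to $\{1,-1\}$.
\end{description}

\begin{lemma}\label{lem: slab}
There are absolute constants $c_0>0$ and $m_0$ with the following property.
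In either case, if $m\ge m_0$, then some $a,s,\sigma$ satisfy
$$\max_{g\in\mathcal G}|\av{Zg(U)}_\mu|<e^{-c_0m},\qquad\mu(S_0)>1-e^{-c_0m}.$$
\end{lemma}

\subsection{Constraints and Minors}
An {\it energy on $G$} is a function of the form $E$ in Eq.\eqref{eq: BM}, plus a constant.
This notion is the same for bits $x_i$ and for signs $(-1)^{x_i}$, and we use whichever is convenient.
Let $\mathcal B(G)$ be the closure of the set of Boltzmann machines on $G$.

Suppose that $E$ and $Q$ are energies on $G$ and that $\min Q=0$.
Letting $\beta\to\infty$ in $E+\beta Q$ shows that the distribution
\begin{equation}\label{eq: constraint}
q(x)\propto\mathbf 1[Q(x)=0]\,e^{-E(x)}
\end{equation}
belongs to $\mathcal B(G)$.
The inequalities that define a concealed bit are strict.
Therefore, if a member of $\mathcal B(G)$ conceals a bit at level $\delta$, so does a Boltzmann machine on $G$ with finite weights.

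Examples can also be moved to larger graphs.
Graph minors were used in a similar way for the complexity of inference by \citet{CSH}.

\begin{lemma}\label{lem: minor}
Let $G_0$ be a minor of $G$.
If a Boltzmann machine on $G_0$ conceals a bit at level $\delta$, so does a Boltzmann machine on $G$.
\end{lemma}

\subsection{Fully Connected Machine}
In Case 1, the exponent in Eq.\eqref{eq: slab} is quadratic in $(u,z)$.
Thus $\mu$ is itself a Boltzmann machine on the complete graph with $m+1$ nodes.

\subsection{Grid Machine}\label{sec: grid}
To draw this machine in the plane, we use the crossover made of three exclusive-or gates \citep{McColl}.
A {\it cell} is a pentagon with corners $x_W,x_N,x_E,x_C,x_S$ in cyclic order, together with the diagonals $x_Cx_W$ and $x_Cx_N$.
Each of its three triangles contains one more node, joined to the corners of that triangle.

For corners $x_1,x_2,x_3$ and inner node $x_4$, the energy $(x_1+x_2-x_3-2x_4)^2$ vanishes exactly when $x_3=x_1\oplus x_2$ and $x_4=x_1x_2$.
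With three such energies, we impose
$$x_C=x_W\oplus x_N,\qquad x_E=x_N\oplus x_C,\qquad x_S=x_W\oplus x_C.$$
Then $x_E=x_W$ and $x_S=x_N$, and all eight variables of the cell are functions of the two free bits $x_W,x_N$.

Arrange $m\times m$ cells in an array.
Join each $x_E$ to the $x_W$ of the cell on its right, and each $x_S$ to the $x_N$ of the cell below.
Impose equality on these edges by energies $(x_i-x_j)^2$, and also impose $x_W=x_N$ in the diagonal cells.
Row $i$ and column $i$ now carry a common bit $u_i$, and the assignments satisfying all constraints correspond bijectively to $u\in\{0,1\}^m$.

Finally, add a node $z$ adjacent to every $x_N$ in the top row.
The exponent in Case 1 becomes an energy on this graph: the term $u_iu_j$ is placed on the edge $x_Wx_N$ of cell $(i,j)$, and the term $zu_j$ on an edge at $z$.
The {\it grid machine} is the resulting distribution of the form in Eq.\eqref{eq: constraint}.

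\subsection{Sparse Machine}\label{sec: sparse}
The grid machine has order $m^2$ nodes.
Case 2 is more economical, because its exponent is a linear combination of
$$I_1^2,\quad I_1I_2,\quad I_2^2,\quad I_1,\quad I_2,\quad zI_1,\quad zI_2,\quad z,\quad1.$$
Integers with $m$ bits can be multiplied by Boolean circuits of size $O(m\ln m)$ \citep{HH}.
Fix a circuit of NAND gates that computes the binary digits of $I_1^2,I_1I_2,I_2^2$ from $u$.
Its {\it wires} are its inputs and gate outputs, and their number is $w=O(m\ln m)$.
The circuit does not depend on $a$ or $s$.

Let $G_1$ have one node for each wire, edges among the wires of each gate, and a node $z$ adjacent to the $m$ inputs.
A gate with inputs $x_1,x_2$ and output $1-x_3$ is enforced by the energy
$$x_1x_2-2(x_1+x_2)x_3+3x_3,$$
which is nonnegative and vanishes exactly when $x_3=x_1x_2$.
When all gates are satisfied, the three products are linear functions of the wires.
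Hence the joint distribution of $z$ and the wires under $\mu$ belongs to $\mathcal B(G_1)$.

There are $2^w$ parities of wires, which is too many for Lemma \ref{lem: slab}.
We therefore encode each wire so that long parities become weak.
The idea of reducing arbitrary parities to a few wires by a random encoding comes from parity-resilient circuits \citep{GIMSS}.
Here the encoding must also be enforced by a second-order energy and be decodable by a linear function.

Let $Y=\{b\in\{1,-1\}^6\mid b_1\cdots b_6=-1\}$, so that $|Y|=32$.
To {\it mask} a sign $v$, draw $R$ uniformly from $\{1,\dots,6\}$ and replace $v$ by the block of 32 signs
$$B=(B_b)_{b\in Y},\qquad B_b=v\,b_R.$$

\begin{lemma}\label{lem: mask}
Masking has the following properties.
\begin{itemize}
\item[(a)] The twelve possible blocks are distinct, and they form the zero set in $\{1,-1\}^Y$ of a nonnegative quadratic function.
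\item[(b)] On these blocks, $v$ is a linear function of $B$.
\item[(c)] For every $T\subset Y$, we have $\E\left[\prod_{b\in T}B_b\mid v\right]=\kappa_Tv^{|T|}$, where $\kappa_T$ is a constant with $|\kappa_T|\le1$.
If $|T|$ is odd, then $|\kappa_T|\le2/3$.
\end{itemize}
\end{lemma}

The {\it sparse machine} is obtained by masking every wire independently and leaving $z$ unmasked.

\subsection{Results}
\begin{theorem}\label{thm: main}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$, $L$ and $k$, some Boltzmann machine on $G$ conceals a bit at level $\delta$ in each of the following cases.
\begin{itemize}
\item[(a)] $G$ is the complete graph with $n$ nodes, and $\delta=e^{-cn}$.
\item[(b)] $G$ is the $L\times L$ grid, and $\delta=e^{-cL}$.
\item[(c)] $G$ is a suitable graph with $n$ nodes and maximum degree three, and $\delta=\exp(-cn/(\ln n\ln\ln n))$.
\item[(d)] $G$ is any planar graph of treewidth $k$, and $\delta=e^{-ck}$.
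\item[(e)] $G$ is any graph of treewidth $k$, and $\delta=\exp(-k^{1/10})$.
\end{itemize}
\end{theorem}
See the Appendix for the proof.

For a graph $G$ of treewidth $k$, consider two criteria of success.
\begin{description}
\item[Exact data:] The FSLL algorithm with $\epsilon=0$ has $\limsup_tKL(p_*\|p_{\theta^t})\le1/4$.
\item[Sampled data:] The refitting search with $\eta=1/64$ returns $p$ with $TV(p_*,p)\le1/4$ with probability at least $1/2$.
\end{description}
For either criterion, let $N(G)$ be the least $N_0$ such that success holds for all $N\ge N_0$ and all Boltzmann machines $p_*$ on $G$.
If a machine on $G$ conceals a bit at level $\delta\le10^{-3}$, Theorem \ref{thm: lower}(a) shows that both criteria fail at $N=\lfloor1/\delta\rfloor$.
Theorem \ref{thm: upper} gives $N(G)\le2^k\mathrm{poly}(n)$.
Since the $L\times L$ grid has treewidth $L$, we obtain the following.

\begin{corollary}\label{cor: table}
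For both criteria, $\ln N(G)$ obeys the bounds in Table \ref{table: bounds}.
\end{corollary}

\begin{table}[h]
\centering
\caption{Bounds on $\ln N(G)$, with unrestricted weights}\label{table: bounds}
\begin{tabular}{|l|c|c|}\hline
Graph with $n$ nodes&Lower bound&Upper bound\\\hline
Complete graph&$\Omega(n)$&$O(n)$\\
$L\times L$ grid&$\Omega(L)$&$O(L)$\\
Worst graph of maximum degree three&$\Omega(n/(\ln n\ln\ln n))$&$O(n)$\\
Any planar graph of large treewidth $k$&$\Omega(k)$&$O(k+\ln n)$\\
Any graph of large treewidth $k$&$\Omega(k^{1/10})$&$O(k+\ln n)$\\\hline
\end{tabular}
\end{table}

\section{Discussion}
The main restriction of the examples is that their weights are very large.
This is unavoidable for a concealed bit.
Putting $p_\theta=p_*$ in Eq.\eqref{eq: l1} shows that the true parameters have $L_1$ norm at least $(\ln2-h(\delta))/\delta$.
The results are also asymptotic, and our constants give no useful lower bound at $n=20$, the size used in the experiments of \citet{TA}.

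Large weights alone do not cause the difficulty, since Theorem \ref{thm: upper} allows any weights.
The three true distributions in those experiments belong to $\mathcal N_4$, $\mathcal N_2$ and $\mathcal N_3$.
Our bounds describe how these families scale.
Under the two criteria above, Bayesian networks with two or three parents per node need only polynomial $N$.
Square grids with unrestricted weights need $N=e^{\Theta(\sqrt n)}$, although their interactions have lower order.

The failure is not caused by a lack of information either.
Let $A$ contain all indexes of order one and two, so that $p_A$ is the maximum likelihood fit of a fully connected Boltzmann machine.
For any Boltzmann machine $p_*$, if $N\eta\ge n^2\ln(N+1)$, then
\begin{equation}\label{eq: ML}
\Pr\left[TV(p_*,p_A)\le2\sqrt\eta\right]\ge1-e^{-N\eta/2}\quad\text{(derived in the Appendix)}.
\end{equation}
The odd basis functions are useful together, but none of them passes the test in Eq.\eqref{eq: test} alone.

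Two simple modifications do not remove the obstacle.
Dropping the penalty leaves an exponential number of iterations on exact data, by Theorem \ref{thm: lower}(c).
Replacing it by $\lambda\sum_y|\theta_y|$, an extension mentioned by \citet{TA}, fails on exact data whenever $\lambda\ge\delta$.
To see this, minimize over the even parameters only.
The result is invariant under the flip, so each odd derivative of the divergence has absolute value less than $\delta$.
It is therefore the unique minimizer of the full strictly convex cost, and like every flip-invariant distribution it satisfies Eq.\eqref{eq: wrong}.

\section{Conclusion and Extension}
For binary variables and unrestricted weights, we have shown the following:
\begin{itemize}
\item Two almost disjoint Boltzmann machines can have exponentially close moments of all orders, even on a grid or on a graph of maximum degree three.
\item On these machines, with high probability, every greedy MDL search has total variation error at least $1/2-o(1)$ even with exponentially many samples.
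\item Under the two criteria of Section 3, the required sample size is $e^{\Theta(L)}$ for the $L\times L$ grid and $e^{\Theta(n)}$ for the complete graph.
\end{itemize}

We leave three extensions open:
\begin{itemize}
\item Removing the logarithmic factors in Theorem \ref{thm: main}(c),
\item Closing the gap between $k^{1/10}$ and $k$ for arbitrary graphs,
\item Proving Theorem \ref{thm: upper}(b) for the FSLL algorithm without refitting.
\end{itemize}

\section*{Appendix}
\subsection*{Proof of Theorem \ref{thm: lower}}
Call $p$ {\it invariant} if $p(x\oplus f)=p(x)$ for all $x$.
An invariant $p$ has $\bar p_y=0$ for odd $y$, and $p(S)\le1/2$.
Since $p_*(S)>1-\delta$, the first inequality in Eq.\eqref{eq: wrong} follows.
The second follows from the data processing inequality for the event $S$.

If $A^t$ contains only even indexes, then $p^t$ is invariant.
It therefore suffices to show that no odd index is ever appended.
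By Eq.\eqref{eq: test}, a first such index must satisfy
\begin{equation}\label{eq: first odd}
kl(\bar d_y\|0)\ge r_y.
\end{equation}
This condition depends only on the data.

(a) For odd $y$, the $N$ sampled values of $\Phi_y$ are independent signs whose mean is less than $\delta$ in absolute value.
Their joint probability is at most $(1+\delta)^N\le e$ times that of fair signs.
For fair signs, the Chernoff bound shows that Eq.\eqref{eq: first odd} has probability at most $2e^{-Nr_y}$.
Thus the probability that it holds for some odd $y$ is at most
$$2e\sum_{y\ne0}e^{-Nr_y}
=\frac{2e}{\sqrt N}\left(\left(1+\frac1n\right)^n-1\right)
\le\frac{2e(e-1)}{\sqrt N}<\frac{10}{\sqrt N}.$$
For exact data, $kl(\bar d_y\|0)<\delta^2<\delta\ln2\le r_y$, so Eq.\eqref{eq: first odd} never holds.

(b) The first odd index accepted by the FSLL algorithm must satisfy $\bar d_y^2\ge kl(\bar d_y\|0)\ge\epsilon$.
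Then $\bar d_y$ differs from its mean by at least $\sqrt\epsilon-\delta\ge\sqrt\epsilon/2$.
By Hoeffding's inequality, this has probability at most $2e^{-N\epsilon/8}$ for each of the $2^{n-1}$ odd indexes.

(c) Put $q(x)=(p_*(x)+p_*(x\oplus f))/2$.
This distribution is invariant and has the same even dual parameters as $p_*$.
Hence
$$KL(p_*\|p_\theta)=KL(q\|p_\theta)+H(q)-H(p_*)-\sum_{y\text{ odd}}\theta_y\av{\Phi_y}_{p_*}.$$
Since $\ln q$ is invariant, $H(q)-H(p_*)=KL(p_*\|q)\ge\ln2-h(\delta)$.
This proves Eq.\eqref{eq: l1}.

Without penalties, every iteration moves to the unique minimum on a coordinate line.
Suppose that it changes an odd parameter by $\alpha$ and arrives at $p$, so that $\bar p_y=\bar d_y$.
The divergence decreases by
$$\Delta=\ln\av{e^{-\alpha(\Phi_y-\bar d_y)}}_p
\ge\ln\frac{1-\delta}2+(1-\delta)|\alpha|\ge0.9|\alpha|-0.8.$$
Thus $|\alpha|\le1+2\Delta$.
The decreases sum to at most $n\ln2$.
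Therefore $\sum_{y\text{ odd}}|\theta^t_y|\le t+2n$, and Eq.\eqref{eq: l1} gives the last claim.
\QED

\subsection*{Proof of Theorem \ref{thm: upper}}
We first prove that, for any data distribution, if $p=p_A$ and $kl(\bar d_y\|\bar p_y)\le\gamma$ for all $y$, then
\begin{equation}\label{eq: fit}
\av{\ln(p_*/p)}_{p_d}\le\eta.
\end{equation}
Put $\tau=(\eta/4n)^2$.
We have $(\bar p_y-\bar d_y)^2\le2\gamma$ for all $y$.
By the Cauchy--Schwarz inequality and Parseval's identity, the marginals of $p$ and $p_d$ on any $k+1$ or fewer variables are at total variation distance at most
$$\tfrac12\left(2^{k+1}\cdot2\gamma\right)^{1/2}=\tau.$$

Write $p_*=\prod_iq_i$, where $q_i$ is the conditional distribution of $X_i$ given its parents.
Define another Bayesian network $q'=\prod_iq'_i$ by $q'_i=(q_i+\tau)/(1+2\tau)$.
The function $-\ln q'_i$ depends on at most $k+1$ variables, takes values in $[0,\ln(2+1/\tau)]$, and is at most $-\ln q_i+2\tau$.
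By Eq.\eqref{eq: duality},
\begin{align*}
-\av{\ln p}_{p_d}=H(p)&\le-\av{\ln q'}_p\\
&\le-\av{\ln q'}_{p_d}+n\tau\ln(2+1/\tau)\\
&\le-\av{\ln p_*}_{p_d}+n\tau\left(2+\ln(2+1/\tau)\right).
\end{align*}
For $0<\tau\le1$, we have $\sqrt\tau\,(2+\ln(2+1/\tau))\le2+\ln3+2/e<4$.
The last term is therefore at most $4n\sqrt\tau=\eta$, which proves Eq.\eqref{eq: fit}.

Note also that Eq.\eqref{eq: N} implies $r_y\le\gamma$ for all $y$.

(a) The cost is nonincreasing, so $KL(p_*\|p_{\theta^t})\le n\ln2$.
Since $p_*$ is positive, the probabilities $p_{\theta^t}(x)$ are bounded away from zero, and the sequence $\theta^t$ is bounded.
Choose a subsequence along which the divergence tends to its upper limit, the parameters converge, and the support of $\theta^t$ is a fixed set $A$.
Let $p\in\mathcal M(A)$ be the limit distribution, which is positive.

The cost is nonnegative, so its decrease per iteration tends to zero.
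This decrease is at least that of any available move.
Passing to the limit gives
$$kl(\bar d_y\|\bar p_y)=0\quad(y\in A),\qquad kl(\bar d_y\|\bar p_y)\le r_y\le\gamma\quad(y\notin A).$$
Thus $p=p_A$, and Eq.\eqref{eq: fit} with $p_d=p_*$ gives $KL(p_*\|p)\le\eta$.

(b) Refitting lowers the divergence at least as much as changing the new parameter alone.
Each round therefore lowers $KL(p_d\|p)$ by at least $\gamma$, and there are at most $K=\lfloor n/\gamma\rfloor$ rounds.
The output satisfies Eq.\eqref{eq: fit}.

We finish with a counting argument of the type used by \citet{BC}.
The output is determined by at most $K$ pairs $(y,\bar d_y)$, and each $\bar d_y$ has at most $N+1$ possible values.
Padding shorter lists with the pair $(0,1)$, we see that the output lies in a set that does not depend on the data and has size at most
$$\left(2^n(N+1)\right)^K\le e^{N\eta}.$$
Fix a member $p$ of this set with $TV(p_*,p)>2\sqrt\eta$.
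Then
$$\sum_x\sqrt{p(x)p_*(x)}\le\sqrt{1-TV(p_*,p)^2}\le e^{-2\eta}.$$
Markov's inequality, applied to the product of $\sqrt{p/p_*}$ over the samples, gives
\begin{equation}\label{eq: markov}
\Pr\left[\av{\ln(p_*/p)}_{p_d}\le\eta\right]\le e^{N\eta/2}e^{-2N\eta}=e^{-3N\eta/2}.
\end{equation}
A union bound over the set completes the proof.
\QED

\subsection*{Derivation of Eq.\eqref{eq: ML}}
Here $p_*\in\mathcal M(A)$, so $\av{\ln(p_*/p_A)}_{p_d}\le0$.
Since $|A|\le n^2$, the distribution $p_A$ has at most $(N+1)^{n^2}\le e^{N\eta}$ possible values.
Apply Eq.\eqref{eq: markov} to each value at distance more than $2\sqrt\eta$ from $p_*$.

\subsection*{Proof of Lemma \ref{lem: slab}}
We choose $a$ and $s$ at random.
In both cases $\sigma$ will be exponentially small, so we may assume $m\sigma\le1$.
Let $U$ and $Z$ be uniform, let $a$ be a standard Gaussian vector, and let $W$ be a standard Gaussian variable, all independent.
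Put
$$s=a\cdot\psi(U)-m\sigma Z+\sigma W.$$
Then $\mu$ is the conditional distribution of $(U,Z)$ given $(a,s)$.
Since $Z(a\cdot\psi(U)-s)=\sigma(m-ZW)$,
$$\E_{a,s}[1-\mu(S_0)]=\Pr[W\ge m]\le e^{-m^2/2}.$$
Given $(U,Z)$, the variable $s$ is Gaussian with mean in $[-1,1]$ and variance at most $m+1$.
Hence $\Pr[|s|>m]\le e^{-m/3}$ for large $m$.

Let $\varphi_\sigma$ be the centered Gaussian density with variance $\sigma^2$.
For fixed $a$, define
\begin{align*}
D_g(s)&=\E_{U,Z}\left[Zg(U)\,\varphi_\sigma(s-a\cdot\psi(U)+m\sigma Z)\right],\\
F_g(\xi)&=\E_U\left[g(U)e^{i\xi a\cdot\psi(U)}\right].
\end{align*}
The value $D_g(s)$ is $\av{Zg(U)}_\mu$ times the density of $s$ given $a$.
Consequently,
\begin{equation}\label{eq: average}
\E_{a,s}\left[\max_g|\av{Zg(U)}_\mu|+1-\mu(S_0)\right]\le2e^{-m/3}+\Lambda,
\end{equation}
where
$$\Lambda=\E_a\int_{-m}^m\max_g|D_g(s)|\,ds.$$
It suffices to show that $\Lambda$ is exponentially small.
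We use the Fourier transform
\begin{equation}\label{eq: fourier}
\int D_g(s)e^{i\xi s}ds=-i\sin(m\sigma\xi)\,F_g(\xi)\,e^{-\sigma^2\xi^2/2}.
\end{equation}

\paragraph{Case 1.}
We bound $F_g$ by a Gowers norm, following \citet{VW}.
For $\chi:\mathbb F_2^m\to\mathbb C$, put $\nabla_v\chi(u)=\chi(u\oplus v)\overline{\chi(u)}$ and
$$\|\chi\|^8=\E_{u,v_1,v_2,v_3}\left[\nabla_{v_1}\nabla_{v_2}\nabla_{v_3}\chi(u)\right].$$
Repeated use of the Cauchy--Schwarz inequality gives $|\E\chi|\le\|\chi\|$.
Multiplying $\chi$ by $g\in\mathcal G$ does not change $\|\chi\|$, because third differences of a quadratic polynomial vanish.
If $\chi$ is a product of functions of single coordinates, the norm factorizes.

For one coordinate and $\chi(u)=e^{i\beta u}$, the third difference is $1$ unless $v_1=v_2=v_3=1$.
In that event it is $e^{4i\beta}$ or $e^{-4i\beta}$, according to $u$.
Thus $\|\chi\|^8=(7+\cos4\beta)/8$.
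It follows that, for $|\xi|\ge1$,
$$\E_a\max_g|F_g(\xi)|^8\le\prod_{j=1}^m\E\,\frac{7+\cos(4\xi a_j)}8
=\left(\frac{7+e^{-8\xi^2}}8\right)^m\le0.88^m.$$
By Jensen's inequality, $\E_a\max_g|F_g(\xi)|\le0.88^{m/8}$ in this range.
For $|\xi|<1$, we use $|F_g|\le1$ and $|\sin(m\sigma\xi)|\le m\sigma$.
Inverting Eq.\eqref{eq: fourier} gives
$$\E_a\sup_{g,s}|D_g(s)|\le m\sigma+0.88^{m/8}/\sigma.$$
With $\sigma=0.88^{m/16}$, we obtain $\Lambda\le2m(m+1)\,0.88^{m/16}$.

\paragraph{Case 2.}
We use the second moment computation behind the projection theorem \citep{Kaufman}.
Take $\sigma=2^{-m/2}$, which is the spacing of the values of each coordinate of $\psi$.
If $U'$ is an independent copy of $U$ and $\xi\ne0$, then
\begin{align*}
\E_a|F_g(\xi)|^2&=\E_{U,U'}\left[g(U)g(U')\,e^{-\xi^2\|\psi(U)-\psi(U')\|_2^2/2}\right]\\
&\le\Bigl(\sigma\sum_{j\in\mathbb Z}e^{-\xi^2\sigma^2j^2/2}\Bigr)^2
\le\left(\sigma+\frac{\sqrt{2\pi}}{|\xi|}\right)^2\le2\sigma^2+\frac{4\pi}{\xi^2}.
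\end{align*}
We have $\int\xi^{-2}\sin^2(m\sigma\xi)\,d\xi=\pi m\sigma$.
By Eq.\eqref{eq: fourier} and Plancherel's theorem,
$$\E_a\int D_g(s)^2ds\le\frac1{2\pi}\left(2\sqrt\pi\,\sigma+4\pi^2m\sigma\right)\le7m\sigma.$$
Bounding $\max_gD_g^2$ by $\sum_gD_g^2$ and applying the Cauchy--Schwarz inequality, we obtain
$$\Lambda\le\left(2m\cdot|\mathcal G|\cdot7m\sigma\right)^{1/2}\le4m\,2^{-m/8}.$$

In both cases, the right side of Eq.\eqref{eq: average} is less than $e^{-c_0m}$ for an absolute $c_0>0$ and large $m$.
Some $(a,s)$ does no worse than the average.
\QED

\subsection*{Proof of Lemma \ref{lem: minor}}
There are disjoint connected node sets $C_j$ in $G$, one for each node $j$ of $G_0$, such that each edge $\{j,l\}$ of $G_0$ is represented by an edge between $C_j$ and $C_l$.
Let $\iota$ be the map that copies $x_j$ to every node of $C_j$ and puts zero on the remaining nodes.
It is injective and linear over $\mathbb F_2$.

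Let $Q$ be the sum of $(x_i-x_{i'})^2$ over the edges inside the sets $C_j$, plus the sum of $x_i$ over the remaining nodes.
Its zero set is the image of $\iota$.
Place each term of the energy of the given machine $q$ on a representing node or edge.
By Eq.\eqref{eq: constraint}, the image $q'$ of $q$ under $\iota$ belongs to $\mathcal B(G)$.

Let $f,S$ witness the concealed bit of $q$.
For an index $y$ on $G$, put $y'_j=\sum_{i\in C_j}y_i\bmod2$.
Then $\bar q'_y=\bar q_{y'}$ and $y\cdot\iota(f)\equiv y'\cdot f\pmod2$.
Hence $\iota(f),\iota(S)$ witness a concealed bit of $q'$ at the same level.
A sufficiently close Boltzmann machine on $G$ has the same property.
\QED

\subsection*{Proof of Lemma \ref{lem: mask}}
If $b$ is uniform on $Y$, any five of its coordinates are independent fair signs.
In particular, the six vectors $(b_r)_{b\in Y}$, $1\le r\le6$, are orthogonal, so the twelve blocks are distinct.

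(a) Let $Q(B)$ be the squared Euclidean distance from $B$ to the span of these six vectors.
It is a nonnegative quadratic function that vanishes on the twelve blocks.
Conversely, suppose that $B\in\{1,-1\}^Y$ and $Q(B)=0$.
Then $B_b=\sum_r\alpha_rb_r$ for some real $\alpha_1,\dots,\alpha_6$.
Averaging $B_b^2=1$ and $B_b^4=1$ over $b$ gives
$$\sum_r\alpha_r^2=1,\qquad3\Bigl(\sum_r\alpha_r^2\Bigr)^2-2\sum_r\alpha_r^4=1.$$
Hence $\sum_r\alpha_r^4=(\sum_r\alpha_r^2)^2=1$.
One $\alpha_r$ is therefore $\pm1$ and the others are zero.

(b) By orthogonality, $v=\frac1{32}\sum_{b\in Y}(b_1+\dots+b_6)B_b$.

(c) Put $\pi_r=\prod_{b\in T}b_r$.
The formula holds with $\kappa_T=(\pi_1+\dots+\pi_6)/6$.
We have $\pi_1\cdots\pi_6=(-1)^{|T|}$.
If $|T|$ is odd, the six signs cannot all be equal, and so $|\kappa_T|\le4/6$.
\QED

\subsection*{Proof of Theorem \ref{thm: main}}
In each of the three machines, let $f$ flip only $z$.
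Let $S$ be the set of assignments that satisfy all constraints and whose underlying pair $(u,z)$ lies in $S_0$.
Then $S\cap(S\oplus f)=\emptyset$, and Lemma \ref{lem: slab} gives $S$ probability more than $1-e^{-c_0m}$.
The odd basis functions are exactly those that contain $z$.

(a) Take $m=n-1$ and use Case 1.
An odd basis function is $z$ times a parity of $u$, and every parity belongs to $\mathcal G$.

(b) In the grid machine, the pair $(u,z)$ has distribution $\mu$.
Each variable of cell $(i,j)$ is a function of $u_i,u_j$, and hence a polynomial over $\mathbb F_2$ of degree at most two.
The sum of any set of these variables also has degree at most two.
Thus every odd basis function equals $zg(u)$ for some $g$ in the set $\mathcal G$ of Case 1.
The machine conceals a bit at level $e^{-c_0m}$.

The cell is a fixed plane graph with $x_W,x_N,x_E,x_S$ in this order on its outer face.
It is therefore a minor of an $\ell\times\ell$ grid, for a fixed odd $\ell$, with the node sets of these four variables containing the midpoints of the west, north, east and south sides.
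Tile $m\times m$ copies of this grid, and add one row on top to represent $z$.
This shows that the graph of Section \ref{sec: grid} is a minor of the $L\times L$ grid when $L\ge\ell m+1$.
Take $m=\lfloor(L-1)/\ell\rfloor$ and apply Lemma \ref{lem: minor}.

(c) Let $V_1(u),\dots,V_w(u)$ be the wires of the circuit in Section \ref{sec: sparse}, written as signs.
Put
$$t=\left\lfloor\frac m{20\ln\ln m}\right\rfloor,\qquad
\mathcal G=\Bigl\{\prod_{j\in J}V_j\Bigm||J|\le t\Bigr\}.$$
Since $m\le w=O(m\ln m)$, for large $m$ we have
$$\ln|\mathcal G|\le t\ln(ew/t)\le2t\ln\ln m\le m/10<(m/4)\ln2.$$
Choose $a,s,\sigma$ by Case 2 of Lemma \ref{lem: slab} for this $\mathcal G$.

An odd basis function of the sparse machine is the product of $z$ and the signs in a subset $T_j$ of each block.
Let $J=\{j\mid|T_j|\text{ is odd}\}$.
The masks are independent, so by Lemma \ref{lem: mask}(c) its expectation is
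$$\Bigl(\prod_{j=1}^w\kappa_{T_j}\Bigr)\Bigl<Z\prod_{j\in J}V_j(U)\Bigr>_\mu.$$
If $|J|\le t$, the second factor has absolute value less than $e^{-c_0m}$.
If $|J|>t$, the first factor has absolute value less than $(2/3)^t$.
For large $m$, the sparse machine therefore conceals a bit at level $(2/3)^t$.

Next we find a graph that carries it.
Form $G_2$ from $G_1$ by replacing each wire node by a clique of 32 nodes and each edge by all edges between the corresponding groups.
Take any Boltzmann machine on $G_1$.
In its energy, substitute for each wire the linear function of Lemma \ref{lem: mask}(b), and constrain each block by Lemma \ref{lem: mask}(a).
Each sign has exactly six blocks, so Eq.\eqref{eq: constraint} gives precisely the masked distribution.
This distribution belongs to $\mathcal B(G_2)$.
Masking is continuous, so it maps all of $\mathcal B(G_1)$ into $\mathcal B(G_2)$.
In particular, the sparse machine belongs to $\mathcal B(G_2)$, and some Boltzmann machine on $G_2$ conceals a bit at level $(2/3)^t$.

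The graph $G_2$ has $O(m\ln m)$ nodes and edges.
Replace each node of degree $d>3$ by a path of $d$ nodes, and attach one of its edges to each of them.
The resulting graph has maximum degree three, has $O(m\ln m)$ nodes, and contains $G_2$ as a minor.
Given $n$, choose an even $m=\Theta(n/\ln n)$ for which this graph has at most $n$ nodes, and pad it with isolated nodes.
Then $t=\Omega(n/(\ln n\ln\ln n))$, and Lemma \ref{lem: minor} gives the claim.

(d) A planar graph with no $L\times L$ grid minor has treewidth at most $6L-5$ \citep{RST}.
Apply (b) with $L=\lfloor k/6\rfloor$, followed by Lemma \ref{lem: minor}.

(e) There is a constant $C$ such that, for $L\ge2$, every graph of treewidth at least $CL^9(\log_2L)^C$ has an $L\times L$ grid minor \citep{CT}.
For large $k$, we may therefore take $L\ge k^{1/10}/c$ in (b) and apply Lemma \ref{lem: minor}.
\QED

\end{document}
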